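\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newcommand{\Pt}{\tilde{\mathbb{P}}}
\newcommand{\Et}{\tilde{\mathbb{E}}}

\begin{document}
\begin{frontmatter}

\title{A short proof of the asymptotic exactness of the studentized
permutation test for three-arm trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Three-arm trials compare an experimental treatment with both an active
reference and a placebo. M\"utze, Konietschke, Munk, and Friede proposed a
studentized permutation test for such trials and showed that it is
asymptotically exact. Existing proofs of results of this kind combine a
permutation limit theorem for the numerator of the statistic with a separate
analysis of the permuted variance estimator. We give a proof in which one
classical construction, H\'ajek's rank coupling, handles both. The permuted
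data are close in mean square to an independent sample. The numerator is
linear and the denominator is a seminorm, so neither is affected
asymptotically by the difference. The only central limit theorem used is the
one for independent and identically distributed variables. Finite variances
suffice, and the permutation distribution converges almost surely, under the
null hypothesis as well as under the alternative.
\end{abstract}

\end{frontmatter}

\section{Introduction}
A trial in the `gold standard' design allocates patients to an experimental
treatment (E), a reference treatment (R), or a placebo (P). If $\mu_E$,
$\mu_R$, and $\mu_P$ are the mean outcomes and small values are favourable,
the testing problem is
\begin{align*}
H_0:\mu_P-\mu_E\le\Delta(\mu_P-\mu_R)
\quad\text{vs.}\quad
H_1:\mu_P-\mu_E>\Delta(\mu_P-\mu_R).
\end{align*}
A margin $0<\Delta<1$ corresponds to non-inferiority and a margin
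$\Delta\ge1$ to superiority. M\"utze \textit{et al.} \cite{muetze} test $H_0$
by comparing a Wald-type statistic with its permutation distribution. Their
main theorem says that, given finite fourth moments, this distribution
converges uniformly in probability to the standard normal distribution. The
test is therefore asymptotically exact even if the arms have different
distributions.

The use of studentization for this purpose goes back to Neuhaus
\cite{neuhaus} and Janssen \cite{janssen}, whose conditional central limit
theorem underlies the proof in \cite{muetze}. Janssen and Pauls \cite{jp}
developed a general theory of linear resampling statistics, and Pauly
\textit{et al.} \cite{pauly} treated factorial designs. Chung and Romano
\cite{cr} built their approach on the principle that permuted data behave
like an independent sample from the mixture of the group distributions;
Fogarty \cite{fogarty} applied it to general contrasts. Li and Ding \cite{ld}
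and Wu and Ding \cite{wd} argue through limit theorems for finite
populations. A recent survey is given by Ritzwoller \textit{et al.}
\cite{rrs}.

Our purpose is to prove the theorem of M\"utze \textit{et al.} briefly and
without quoting any limit theorem for permutations. The tools are not new.
Generating a random permutation and an independent sample from the same
uniform variables is the idea of H\'ajek \cite{hajek}, and our treatment of
the numerator follows the theory of linear rank statistics in H\'ajek and
\v{S}id\'ak \cite[Chapter V]{hs} and van der Vaart \cite[Chapter 13]{vdv}.
Bickel and Freedman \cite{bf} used mean square couplings for the bootstrap,
and Lockhart \cite[Section 3.3]{lockhart} phrased H\'ajek's theorem in
similar terms. What we add is the observation that the variance estimator can
be passed through the same coupling by the triangle inequality. The
permutation limit of the whole studentized statistic then follows from its
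ordinary sampling limit, which is needed for the level of the test anyway.

Section 2 shows the coupling on a small example. Section 3 states the result
and derives the level of the test from it. The argument is compared with
earlier ones in Section 4, and its scope is discussed in Section 5. The proof
of asymptotic normality occupies the appendix.

\section{An example of the coupling}
Consider six fictitious lesion counts which, pooled over the arms and sorted,
are $0,0,0,1,2,7$. Suppose that the mixture $F$ of the three outcome
distributions gives the values $0,1,2,6$ the probabilities
$0.5,0.2,0.15,0.15$. In Table \ref{tab}, six uniform random numbers $U_i$ are
used twice. Their ranks select the sorted counts, which produces a random
permutation $(Y_i)$ of the data. Their images under the quantile function of
$F$ form an independent sample $(Z_i)$ from $F$. The two rows are similar
because both are ordered like the $U_i$. The proof rests on the fact that
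their mean squared difference vanishes as the trial grows.

\begin{table}[ht]
\centering
\caption{A permutation of the data and an independent sample, generated
together.}
\label{tab}
\begin{tabular}{lcccccc}
\toprule
Arm & E & E & R & R & P & P\\ \midrule
$U_i$ & 0.62 & 0.08 & 0.93 & 0.41 & 0.77 & 0.55\\
Rank of $U_i$ & 4 & 1 & 6 & 2 & 5 & 3\\
Permuted count $Y_i$ & 1 & 0 & 7 & 0 & 2 & 0\\
$Z_i=F^{-1}(U_i)$ & 1 & 0 & 6 & 0 & 2 & 1\\
\bottomrule
\end{tabular}
\end{table}

\section{Statistical model and the studentized permutation test}
For $k=E,R,P$, let $X_{k,1},X_{k,2},\ldots$ have distribution function $F_k$,
mean $\mu_k$, and variance $\sigma_k^2\in(0,\infty)$, all variables being
independent under $\mathbb{P}$. A trial of size $n=n_E+n_R+n_P$ observes the
first $n_k\ge2$ variables of arm $k$, where $n_k/n\to w_k\in(0,1)$. The
vector $\mathbf{X}_n=(X_{n,i})_{i\le n}$ lists these observations arm by arm.
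Put
\begin{align*}
(a_E,a_R,a_P)=(1,-\Delta,\Delta-1),\qquad \theta=\sum_k a_k\mu_k.
\end{align*}
Then $\sum_k a_k=0$, and $H_0$ is the hypothesis $\theta\ge0$.

Split any $\mathbf{y}\in\mathbb{R}^n$ into consecutive blocks of lengths
$n_E,n_R,n_P$. Write $\bar y_k$ for the mean of block $k$ and
$s_k^2(\mathbf{y})$ for its sample variance with divisor $n_k-1$. The
Wald-type statistic is $T_n=L_n/\hat\sigma_n$, where
\begin{align*}
L_n(\mathbf{y})=\sqrt n\sum_k a_k\bar y_k,\qquad
\hat\sigma_n(\mathbf{y})=
\Big(\sum_k\frac{a_k^2}{w_k}\,s_k^2(\mathbf{y})\Big)^{1/2}.
\end{align*}
We set $T_n=0$ if $\hat\sigma_n=0$. The proofs are the same with any other
convention, and also with $n_k/n$ in place of $w_k$ in $\hat\sigma_n$.

The ordinary central limit theorem and the law of large numbers, applied in
the three independent arms, give
\begin{align}\label{eq:sampling}
L_n(\mathbf{X}_n)-\sqrt n\,\theta\xrightarrow{\;d\;}N(0,\sigma^2),
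\qquad
\hat\sigma_n(\mathbf{X}_n)\xrightarrow{\;\mathbb{P}\;}\sigma,
\end{align}
with $\sigma^2=\sum_k a_k^2\sigma_k^2/w_k>0$.

Let $\tau_n(\mathbf{X}_n)$ be the data rearranged by an independent, uniformly
distributed permutation. The symbols $\Pt$ and $\Et$ refer to such auxiliary
randomness, with the data held fixed. For $\alpha\in(0,1)$, the permutation
distribution function, the critical value, and the test are
\begin{gather*}
G_n(t)=\Pt\big(T_n(\tau_n(\mathbf{X}_n))<t\big),\qquad
c_n(\alpha)=\max\{c:G_n(c)\le\alpha\},\\
\varphi_n^{Perm}=\mathbf{1}\{T_n(\mathbf{X}_n)<c_n(\alpha)\}.
\end{gather*}

\medskip\noindent\textbf{Theorem.}
\textit{Let $\Phi$ be the standard normal distribution function. For every
value of $\theta$,
\begin{align}\label{eq:main}
\sup_{t\in\mathbb{R}}|G_n(t)-\Phi(t)|\longrightarrow0
\qquad\mathbb{P}\text{-almost surely}.
\end{align}
On the boundary $\theta=0$ of the null hypothesis,
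\begin{align}\label{eq:exact}
\lim_{n\to\infty}\mathbb{E}_{\mathbb{P}}\big[\varphi_n^{Perm}\big]=\alpha.
\end{align}}

Formula \eqref{eq:main} implies the convergence in probability asserted in
\cite{muetze}. That assertion and \eqref{eq:exact} depend only on the law of
each $\mathbf{X}_n$, so they also hold if the data are drawn afresh for each
$n$.

We prove \eqref{eq:main} in the appendix and deduce \eqref{eq:exact} here. Let
$q_\alpha=\Phi^{-1}(\alpha)$. On the event in \eqref{eq:main}, for each
$\eta>0$ and all large $n$ we have
$G_n(q_\alpha-\eta)<\alpha<G_n(q_\alpha+\eta)$, and hence
$|c_n(\alpha)-q_\alpha|\le\eta$. Thus $c_n(\alpha)\to q_\alpha$ almost surely.
If $\theta=0$, then \eqref{eq:sampling} and Slutsky's lemma show that
$T_n(\mathbf{X}_n)-c_n(\alpha)$ converges in distribution to $N(-q_\alpha,1)$.
The rejection probability therefore tends to $\Phi(q_\alpha)=\alpha$. If
$\theta>0$ or $\theta<0$, then $T_n(\mathbf{X}_n)$ tends in probability to
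$+\infty$ or $-\infty$, and the rejection probability tends to zero or one,
respectively.

\section{Comparison with earlier proofs}
M\"utze \textit{et al.} \cite{muetze} quote a conditional central limit
theorem \cite[Theorem 3.3]{janssen} and check its four conditions. Most of
their work concerns the permuted variance estimator. It is split into four
terms, which are controlled through their variances with respect to both the
data and the permutation. This is where fourth moments enter.

The shortest earlier route known to us regards the pooled data as a finite
population \cite{ld,wd}. It has three ingredients: a finite population central
limit theorem \cite[Theorem 5]{ld}, a law of large numbers for sample
variances under sampling without replacement \cite[Proposition 3]{ld}, and the
verification that $\max_i X_{n,i}^2/n\to0$. This route also yields
\eqref{eq:main} under finite variances, so we claim no novelty for the
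statement. It is short, however, only as long as the first two ingredients are
quoted. Proving the first by H\'ajek's method already takes a rank coupling, a
mean square estimate, and the Lindeberg theorem for triangular arrays. We keep
only the coupling and the mean square estimate. Since we couple to one fixed
distribution, the estimate comes from Fatou's lemma, and no Lindeberg or
maximum condition arises. The second ingredient is replaced by the triangle
inequality.

Chung and Romano \cite{cr} also couple to a sample from the mixture
distribution. Their sample is assembled mostly from the observations
themselves, so it is not an independent sample once the data are fixed. They
reach the conditional law through Hoeffding's criterion for two independent
permutations, together with a contiguity argument and a Slutsky theorem for
randomization distributions. Our sample is independent of the data, and none
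of these three tools is required. The cited theories do, of course, cover many
statistics besides the one considered here.

\section{Discussion}
We have derived the permutation limit of the Wald-type statistic from the
sampling limit \eqref{eq:sampling} for three identical arms. The data enter
the argument only through the convergence of their pooled empirical
distribution function and their pooled second moment. This explains why the
null hypothesis plays no role in \eqref{eq:main}. Ties cause no difficulty,
because only auxiliary uniform variables are ranked. In particular, the count
endpoints that motivated \cite{muetze} are covered. The proof applies without
change to any fixed number of arms and any non-zero coefficient vector with
$\sum_k a_k=0$.

The construction uses the order of the real line, so multivariate endpoints
would need a different matching. Like the original proof, it gives no rate of
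convergence. For the behaviour of the test in small trials we refer to the
simulations in \cite{muetze}.

\appendix
\section{Asymptotic normality of the permutation statistic}
The mixture $F=\sum_k w_kF_k$ has a finite second moment $m$, and its variance
is at least $\sum_k w_k\sigma_k^2>0$. Let $\hat F_n$ be the empirical
distribution function of the pooled data. By the strong law of large numbers
in each arm, $\mathbb{P}$-almost surely
\begin{align}\label{eq:data}
\hat F_n(t)\to F(t)\quad\text{for all rational }t,
\qquad
\frac1n\sum_{i=1}^n X_{n,i}^2\to m.
\end{align}
Fix a realization of the data satisfying \eqref{eq:data}, and let
$x_{n,(1)}\le\dots\le x_{n,(n)}$ be the sorted entries of $\mathbf{X}_n$. From
now on, all probability statements refer to $\Pt$.

Let $U_1,U_2,\ldots$ be independent and uniform on $(0,1)$, and let
$r_{n,i}=\sum_{j\le n}\mathbf{1}\{U_j\le U_i\}$ be the rank of $U_i$ among the
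first $n$ of them. With $F^{-1}(u)=\min\{t:F(t)\ge u\}$, define vectors
$\mathbf{Y}_n,\mathbf{Z}_n,\mathbf{D}_n\in\mathbb{R}^n$ by
\begin{align*}
Y_{n,i}=x_{n,(r_{n,i})},\qquad Z_i=F^{-1}(U_i),\qquad D_{n,i}=Y_{n,i}-Z_i.
\end{align*}
The ranks form a uniformly distributed permutation, so
$G_n(t)=\Pt(T_n(\mathbf{Y}_n)<t)$. The $Z_i$ are independent with distribution
$F$. Permuting $U_1,\ldots,U_n$ permutes the entries of $\mathbf{D}_n$ in the
same way, so $\mathbf{D}_n$ is exchangeable. We establish three statements.
\begin{enumerate}
\item $\Et[D_{n,1}^2]\to0$.
\item $\Et[L_n(\mathbf{D}_n)^2]\to0$ and
      $\Et[\hat\sigma_n(\mathbf{D}_n)^2]\to0$.
\item $T_n(\mathbf{Y}_n)$ converges in distribution to $N(0,1)$.
\end{enumerate}
The third gives \eqref{eq:main}, because distribution functions that converge
to a continuous distribution function do so uniformly (P\'olya's theorem). The
proofs follow in the same order.

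\begin{enumerate}
\item By the definitions, for every $t$,
\begin{align*}
Y_{n,1}\le t\iff r_{n,1}/n\le\hat F_n(t),
\qquad
Z_1\le t\iff U_1\le F(t).
\end{align*}
Almost surely $r_{n,1}/n\to U_1$, by the strong law applied conditionally on
$U_1$, and almost surely $U_1\ne F(t)$ for all rational $t$. On these events,
take any rationals $s<Z_1<t$. Then $F(s)<U_1<F(t)$. By \eqref{eq:data}, for
large $n$ we have $\hat F_n(s)<r_{n,1}/n<\hat F_n(t)$, and so
$s<Y_{n,1}\le t$. Hence $Y_{n,1}\to Z_1$ almost surely.

Also $\Et[Y_{n,1}^2]=n^{-1}\sum_i x_{n,(i)}^2\to m=\Et[Z_1^2]$. The identity
$(y-z)^2=2y^2+2z^2-(y+z)^2$ and Fatou's lemma now give
\begin{align*}
\limsup_{n\to\infty}\Et[D_{n,1}^2]
=4m-\liminf_{n\to\infty}\Et\big[(Y_{n,1}+Z_1)^2\big]
\le4m-\Et\big[(2Z_1)^2\big]=0.
\end{align*}

\item Put
\begin{align*}
\varepsilon_n=\tfrac12\Et\big[(D_{n,1}-D_{n,2})^2\big]
=\Et[D_{n,1}^2]-\Et[D_{n,1}D_{n,2}].
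\end{align*}
By the first statement, $0\le\varepsilon_n\le2\Et[D_{n,1}^2]\to0$. Write
$L_n(\mathbf{y})=\sum_i b_iy_i$, where $b_i=\sqrt n\,a_k/n_k$ for $i$ in block
$k$. Since $\sum_i b_i=0$, we have $\sum_{i\ne j}b_ib_j=-\sum_i b_i^2$.
Exchangeability therefore gives
\begin{align*}
\Et\big[L_n(\mathbf{D}_n)^2\big]
=\varepsilon_n\sum_{i=1}^n b_i^2
=\varepsilon_n\sum_k a_k^2\frac{n}{n_k}\longrightarrow0.
\end{align*}
The sample variance $s_k^2(\mathbf{y})$ is the average of $(y_i-y_j)^2/2$ over
the pairs $i\ne j$ in block $k$. Thus
$\Et[s_k^2(\mathbf{D}_n)]=\varepsilon_n$, and
\begin{align*}
\Et\big[\hat\sigma_n(\mathbf{D}_n)^2\big]
=\varepsilon_n\sum_k\frac{a_k^2}{w_k}\longrightarrow0.
\end{align*}

\item The map $L_n$ is linear. The number $\hat\sigma_n(\mathbf{y})$ is the
Euclidean norm of a vector that is linear in $\mathbf{y}$, namely the one with
entries $a_k(y_i-\bar y_k)/\sqrt{w_k(n_k-1)}$ for $i$ in block $k$. Hence
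\begin{align*}
L_n(\mathbf{Y}_n)-L_n(\mathbf{Z}_n)=L_n(\mathbf{D}_n),
\qquad
|\hat\sigma_n(\mathbf{Y}_n)-\hat\sigma_n(\mathbf{Z}_n)|
\le\hat\sigma_n(\mathbf{D}_n).
\end{align*}
By the second statement, both differences tend to zero in probability. Now
$\mathbf{Z}_n$ is distributed as the data of a trial in which all three arms
have distribution $F$, and such a trial has $\theta=0$. By
\eqref{eq:sampling}, there is a $\sigma_*>0$ such that
$L_n(\mathbf{Z}_n)\to N(0,\sigma_*^2)$ in distribution and
$\hat\sigma_n(\mathbf{Z}_n)\to\sigma_*$ in probability. The same two limits
therefore hold for $\mathbf{Y}_n$. In particular
$\Pt(\hat\sigma_n(\mathbf{Y}_n)=0)\to0$, and Slutsky's lemma gives
$T_n(\mathbf{Y}_n)\to N(0,1)$ in distribution. \hfill$\square$
\end{enumerate}

\end{document}
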